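# Linearly convergent distributed optimization based on matrix-weighted push-sum for nonsmooth convex problems with multiple local constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ agents that minimize a sum of private Lipschitz convex functions over the intersection of $N$ private compact convex sets in $\mathbb R^n$. Their communication digraphs are unbalanced, time-varying, and strongly connected over windows of bounded length. Replacing the scalar weights of projected push-sum by positive definite matrices gives a deterministic single-loop algorithm that converges linearly without smoothness or strong convexity. It needs bounds on the sets and subgradients, and one parameter below a network-dependent threshold. A round uses one exchange of $O(n^2)$ numbers, $2n$ projections, and $2n$ subgradients per agent. If the intersection has an interior point, the points reported by the agents become exactly feasible, and their objective error decays as $\exp(-ct/n^6)$, with $c$ independent of the functions and sets. If the intersection is merely nonempty, scheduled restarts give a rate of the same form for the constraint violation and the objective excess. A second algorithm, which uses max-consensus and knows $N$ and a mixing time, has a round complexity linear in $n$ and in that time. A lower bound for deterministic methods matches it up to a factor $\ln N$ in dimension one.

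**Key words:** Distributed optimization; Nonidentical constraints; Matrix-weighted push-sum; Linear convergence; Time-varying unbalanced graphs

## 1 Introduction

In many networked systems, each agent has its own cost and its own operating limits, and the agents must agree on a decision that respects all the limits. The basic method for this problem is the distributed projected subgradient method of Nedić et al. (2010), which requires balanced graphs.

For unbalanced graphs, Nedić and Olshevsky (2015) used the push-sum protocol of Kempe et al. (2003) to solve unconstrained problems. Scutari and Sun (2019) and Zimmermann et al. (2020) used a form of push-sum that is compatible with projections. Nonidentical constraint sets were treated by Mai and Abed (2019) with row-stochastic weights and by Yu et al. (2021) on time-varying graphs. Our starting point is Xu et al. (2023). They gave a particularly simple projected push-sum algorithm for nonidentical sets on a fixed digraph, with diminishing steps and an analysis based on constraint regularity.

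The general rates available for nonidentical sets on digraphs are sublinear, even with a constant step (Shahriari-Mehr and Panahi, 2022) or a strongly convex objective (Hamedani and Aybat, 2017). Linear rates are known for smooth strongly convex problems with no constraint or a common constraint (Nedić et al., 2017; Sun et al., 2022; Akgün et al., 2023). They are also known for regular feasibility problems (Nedić and Liu, 2014), and on undirected graphs under metric subregularity (Latafat et al., 2019). These linear rates depend on a condition number of the problem. With different nonsmooth terms at different agents, gradient and proximal steps cannot give a dimension-free linear rate (Alghunaim et al., 2021).

In a given dimension, centralized cutting-plane methods converge linearly on every convex problem, but the direct ways of distributing them have a cost. Averaging each subgradient to the final accuracy takes order $\ln^2(1/\varepsilon)$ rounds in total; the same square appears in Tsitsiklis and Luo (1987). Alternatively, agents with identifiers can collect all $N$ subgradients, or add one epigraph variable per agent (Xie et al., 2017) and exchange cuts (Bürger et al., 2014). An ellipsoid method then converges linearly, but the information handled by each agent grows with $N$.

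This paper shows that push-sum itself supports a linear rate on the whole class of Lipschitz convex problems with compact local sets. The results are as follows.

1. A single-loop algorithm, with no identifiers and messages of size independent of $N$, converges linearly whenever the feasible set has an interior point and one parameter is small enough for the network. The rate does not depend on the functions or the sets (Theorem 1).
2. With restarts, the constraint violation and objective excess decay linearly with no constraint qualification (Theorem 2).
3. With max-consensus and knowledge of $N$ and a mixing time $\tau$, both are at most $\varepsilon$ after $O(n\tau\ln(nN/\varepsilon))$ rounds (Theorem 3). For deterministic methods with boundedly many oracle calls per round, the product $\tau\ln(1/\varepsilon)$ is necessary in the worst case, up to a logarithmic factor (Theorem 4).

Several ingredients are borrowed. Matrix-weighted ratios appear in Newton–Raphson consensus (Bof et al., 2019), and gradient tracking in Nedić et al. (2017). The probes come from the shallow-cut ellipsoid method (Grötschel et al., 1988). Dilation along differences of subgradients is due to Shor (1985), and our rank-one estimate resembles that of the online Newton step (Hazan et al., 2007). Averaged linearizations come from bundle methods (Kiwiel, 1983).

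The new element is one invariant, proved in Lemma 7. It lets an agent use a large change in its own subgradient as a cut for the global problem. Only small changes then need to be tracked, so no Lipschitz gradient is required. The invariant also lets agents act without agreeing on what kind of step to take.

## 2 Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball, $P_Y$ the projection onto $Y$, and $\|h\|_X^2=h^{\mathrm T}Xh$. The symbol $\preceq$ denotes the semidefinite order. Throughout, $N\ge2$.

A column-stochastic matrix $B(t)$ defines a digraph with an edge $j\to i$ when $B_{ij}(t)>0$. The sequence $\{B(t)\}$ is *$(H,\eta)$-admissible* if all diagonal entries are positive, all positive entries are at least $\eta$, and the union of any $H$ consecutive digraphs is strongly connected. Put
$$D=NH,\qquad p=\eta^D,\qquad \lambda=(1-p)^{1/D}.$$

**Lemma 1** (cf. Nedić and Olshevsky, 2015) Let $\Phi=B(t+k-1)\cdots B(t)$ for an admissible sequence. If $k=D$, all entries of $\Phi$ are at least $p$. For every $k$, every norm, and all vectors with $\sum_j\zeta_j=0$,
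$$\sum_i\Big\|\sum_j\Phi_{ij}\zeta_j\Big\|\le2\lambda^k\sum_j\|\zeta_j\|.$$

**Proof** The set reached from an agent grows in every window of length $H$ until it contains all agents. This gives the first claim, and hence $p\le1/2$. For $k=D$, subtracting $p$ from each entry leaves the left side unchanged and gives the factor $1-Np\le1-p$. A single round never increases the sum of norms. □

**Lemma 2** Let $W_j\succeq0$, $W=\sum_jW_j\succ0$, and $v=W^{-1}\sum_jW_jy_j$. Then $\|v-y\|_W^2\le\sum_j\|y_j-y\|_{W_j}^2$ for all $y$.

**Proof** The difference of the two sides is $\sum_j\|y_j-v\|_{W_j}^2$. □

**Lemma 3** Let $E\subset\mathbb R^n$ be a convex body with centroid $v$, and let $w(a)=\max_{y,y'\in E}\langle a,y-y'\rangle$. For $a\ne0$, the set $\{y\in E:\langle a,y-v\rangle\le w(a)/(4n)\}$ has volume at most $0.89\operatorname{vol}E$.

**Proof** By Grünbaum (1960), the part with $\langle a,y-v\rangle\le0$ has relative volume at most $1-1/\mathrm e$. Over any section orthogonal to $a$, the body contains two cones of total height $w(a)/\|a\|$. Each such section therefore has area at most $n\|a\|\operatorname{vol}E/w(a)$. The remaining slab thus has relative volume at most $1/4$. □

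Lemmas 1 and 2 control the communication step. Lemma 3 is needed only in Section 4.

## 3 Main results

### 3.1 Problem formulation

The problem is
$$\min_y\ f(y)=\sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad y\in Y=\bigcap_{i=1}^NY_i, \tag{1}$$
where only agent $i$ has access to $f_i$ and $Y_i$.

**Assumption 1** The sets $Y_i\subseteq\mathbb B$ are closed and convex, and $Y\ne\varnothing$. The functions $f_i:\mathbb R^n\to\mathbb R$ are convex, and their subgradients on $\mathbb B$ have norm at most $1$.

**Assumption 2** The sequence $\{B(t)\}$ is $(H,\eta)$-admissible.

The unit bounds are a normalization: any common known bounds on the sets and subgradients reduce to them by scaling. We write $y^*$ for a solution and $f^*=f(y^*)$.

**Remark 1** Xu et al. (2023) use the regularity condition
$$\operatorname{dist}(y,Y)\le R\max_i\operatorname{dist}(y,Y_i), \tag{2}$$
which they infer from compactness. It is in fact an additional hypothesis. For two externally tangent discs, a boundary point of one at distance $h$ from the contact point is within $O(h^2)$ of the other. We do not assume (2).

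### 3.2 Distributed algorithm

The algorithm has one free parameter $\kappa\in(0,1/2]$. Set
$$\beta=\frac{\kappa^3}{n},\quad \nu=\frac\beta\kappa,\quad \delta=\kappa\beta,\quad \alpha_1=\kappa\beta^2,\quad \alpha_2=\kappa\beta^3,\quad \rho=\kappa\beta^6. \tag{3}$$

Agent $i$ stores the following variables.

| Variable | Role | Initial value |
|---|---|---|
| $y_i$ | decision variable | $0$ |
| $X_i\succ0$ | matrix weight | $I$ |
| $x_i>0$ | share of a bound on the error | $3$ |
| $u_i$ | average of past local subgradients | an element of $\partial f_i(0)$ |
| $s_i$ | share of $\sum_ju_j$ | $u_i(0)$ |
| $z_i$ | record of recent cuts in the network | $0$ |
| $\hat y_i$ | reported point | $0$ |

Round $t$ maps the values at time $t$ to those at time $t+1$, which are marked by $+$. It has three steps.

**Step 1 (communication).** Compute
$$(\tilde x_i,\tilde X_i,\tilde s_i,\tilde z_i)=\sum_jB_{ij}(t)\,(x_j,X_j,s_j,z_j), \tag{4a}$$
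$$v_i=\tilde X_i^{-1}\sum_jB_{ij}(t)X_jy_j. \tag{4b}$$

**Step 2 (local update).** Let
$$A_i=(\tilde x_i\tilde X_i^{-1})^{1/2},\qquad w_i(a)=\|A_ia\|/\tilde x_i.$$
The *probes* are the $2n$ points obtained by adding to $v_i$ plus or minus a column of $\delta A_i$. At each probe $q$, compute $P_{Y_i}(q)$ and some $g_i(q)\in\partial f_i(q)$. Use the first case that applies.

- **Case I.** If a probe $q$ lies outside $Y_i$, take $a=q-P_{Y_i}(q)$. Failing that, if a probe satisfies $w_i(g_i(q)-u_i)>\beta^{-1}$, take $a=g_i(q)-u_i$. In either event put $\alpha=\alpha_1$.
- **Case II.** If $w_i(\tilde s_i)>\beta^{-2}$, take $a=\tilde s_i$ and $\alpha=\alpha_2$.
- **Case III.** Otherwise, take the first probe $q_i$ and put $d_i=g_i(q_i)-u_i$.

In Cases I and II, the agent makes a *cut* with step $\alpha$. With $b=a/w_i(a)$, it sets
$$\begin{gathered}
y_i^+=v_i-\alpha\tilde X_i^{-1}b,\qquad X_i^+=\tilde X_i+\frac{\kappa\alpha}{\tilde x_i}bb^{\mathrm T},\\
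x_i^+=(1+\nu\alpha)\tilde x_i,\qquad u_i^+=u_i,\qquad s_i^+=\tilde s_i.
\end{gathered} \tag{5}$$
In Case III, it sets
$$\begin{gathered}
y_i^+=v_i-\rho\tilde X_i^{-1}(d_i+\tilde s_i),\qquad X_i^+=(1-\rho)\tilde X_i,\\
x_i^+=(1-\rho/2)\tilde x_i,\qquad u_i^+=u_i+\rho d_i,\qquad s_i^+=\tilde s_i+\rho d_i.
\end{gathered} \tag{6}$$

**Step 3 (reporting).** Set $z_i^+=\tilde z_i/2+1$ after a cut and $z_i^+=\tilde z_i/2$ otherwise. If $z_i^+\le\kappa$, set $\hat y_i^+=y_i^+$. Otherwise keep $\hat y_i$.

A round in which no agent cuts is called *quiet*.

**Remark 2** When the matrices are multiples of $I$, Eq. (4b) is the averaging step of Xu et al. (2023). With general matrices, the agents learn a norm in which the problem is well conditioned. An update in Case II or III may be harmful while another agent is in an earlier case. The steps in (3) are ordered so that the progress of that other agent outweighs the harm.

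### 3.3 Convergence analysis

Lemmas 4 and 5 show that the agents have comparable weights and nearly equal decisions. Lemma 6 describes what the probes certify. Lemma 7 gives the main invariant, and Lemma 8 shows that cuts are rare. The rates follow in Theorems 1 and 2.

Assumptions 1 and 2 hold throughout. The letters $C,c$ denote positive constants that depend only on $N,H,\eta$ and may change between occurrences. In particular, they do not depend on $n$ or $\kappa$. We take $\kappa$ small enough in terms of these constants.

Define
$$x=\sum_ix_i,\quad X=\sum_iX_i,\quad s=\sum_is_i,\quad \bar y=X^{-1}\sum_iX_iy_i.$$
Step 1 preserves these four quantities, and $s=\sum_iu_i$ at all times. We use the time-dependent norms
$$|h|=(h^{\mathrm T}Xh/x)^{1/2},\qquad |a|_*=(a^{\mathrm T}X^{-1}a/x)^{1/2}.$$
They satisfy $|\langle a,h\rangle|\le x|a|_*|h|$. If $S$ is symmetric and $-\theta X\preceq S\preceq\theta X$, then $|Sh|_*\le\theta|h|$. In a cut,
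$$b^{\mathrm T}\tilde X_i^{-1}b=\tilde x_i,\qquad \|A_ib\|=\tilde x_i,\qquad bb^{\mathrm T}/\tilde x_i\preceq\tilde X_i. \tag{7}$$

**Lemma 4** At all times, $cx\le x_i,\tilde x_i\le x$ and $cX\preceq X_i,\tilde X_i\preceq X$. Consequently, up to factors between $c$ and $C$, the quantities $w_i(a)$, $|X_i^{-1}a|$, and $|\tilde X_i^{-1}a|$ equal $|a|_*$, and $\|A_i^{-1}h\|$ equals $|h|$. Each of the two norms changes in one round by a factor at most $1+C\alpha_1$.

**Proof** By (5)–(7),
$$(1-\alpha_1)\tilde X_i\preceq X_i^+\preceq(1+\alpha_1)\tilde X_i, \tag{8}$$
and likewise for $x_i^+$. Summing over $i$ gives the last claim.

For $t\ge D$, Lemma 1 and (8) give
$$X_i(t)\succeq2^{-D}pX(t-D)\succeq4^{-D}pX(t).$$
For $t<D$, we have $X_i(t)\succeq(\eta/2)^tI\succeq(\eta/4)^DX(t)/N$. Also $\tilde X_i\succeq\eta X_i$. The scalar weights are treated identically, and the norm comparisons follow. □

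**Lemma 5** Let $\pi(0)=\mathbf 1/N$ and $\pi(t+1)=B(t)\pi(t)$. In every round $t$,
$$|y_i-\bar y|+|v_i-\bar y|+|\bar y^+-\bar y|\le C\alpha_1, \tag{9}$$
$$|\tilde s_i-\pi_i(t+1)s|_*\le C. \tag{10}$$

**Proof** Suppose that $\zeta_i^+=\sum_jB_{ij}\zeta_j+\chi_i$, where $\sum_i\zeta_i=\sum_i\chi_i=0$. Put $Z=\sum_i|\zeta_i|_*$, measuring each vector in the norm of its own time. Lemmas 1 and 4 give, with $\mu=(1+\lambda)/2$,
$$Z(t)\le C\mu^tZ(0)+C\sum_{k<t}\mu^{t-1-k}\sum_i|\chi_i(k)|_*. \tag{11}$$

First take $\zeta_i=X_i(y_i-\bar y)$. Then $\sum_jB_{ij}\zeta_j=\tilde X_i(v_i-\bar y)$, so $|y_i-\bar y|+|v_i-\bar y|\le CZ$. In every case $|y_i^+-v_i|\le C\alpha_1$, since $\rho\beta^{-2}\le\alpha_1$. Hence, by (8),
$$\xi_i:=(X_i^+-\tilde X_i)(v_i-\bar y)+X_i^+(y_i^+-v_i)$$
satisfies $|\xi_i|_*\le C\alpha_1(1+Z)$. Direct calculation gives
$$X^+(\bar y^+-\bar y)=\sum_i\xi_i,\qquad \chi_i=\xi_i-X_i^+(\bar y^+-\bar y).$$
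Thus $|\bar y^+-\bar y|$ and $|\chi_i|_*$ are at most $C\alpha_1(1+Z)$. Since $Z(0)=0$, induction in (11) gives $Z\le C\alpha_1\le1$. This proves (9).

Next take $\zeta_i=s_i-\pi_is$, and set $d_i=0$ for agents that cut. Then $\chi_i=\rho(d_i-\pi_i^+\sum_jd_j)$, so $|\chi_i|_*\le C\rho/\beta\le C$. Also $Z(0)\le C$. Inequality (11) gives $Z\le C$, and (10) follows. □

For the analysis, attach to agent $i$ an affine function $\ell_i\le f_i$ with slope $u_i$. Initially $\ell_i(y)=f_i(0)+\langle u_i(0),y\rangle$. It is unchanged by a cut, and in Case III,
$$\ell_i^+(y)=(1-\rho)\ell_i(y)+\rho\big[f_i(q_i)+\langle g_i(q_i),y-q_i\rangle\big].$$
The function $e_i=f_i-\ell_i$ is convex and nonnegative, and $g_i(q)-u_i\in\partial e_i(q)$. For all $y,y'$,
$$\langle s,y-y'\rangle=f(y)-f(y')-\sum_ie_i(y)+\sum_ie_i(y'). \tag{12}$$

**Lemma 6** Suppose that agent $i$ is not in Case I, and let $\mathcal P_i$ be the convex hull of its probes. Then
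$$\{y':|y'-\bar y|\le c\delta/\sqrt n\}\subseteq\mathcal P_i\subseteq Y_i. \tag{13}$$
Moreover, for all $y'\in\mathcal P_i$ and $y\in\mathbb R^n$,
$$e_i(y')\le e_i(y)+C\beta^{-1}(|y-\bar y|+\delta)\,x. \tag{14}$$

**Proof** All probes lie in $Y_i$, and their hull contains $v_i+(\delta/\sqrt n)A_i\mathbb B$. Since $\alpha_1=\kappa^3\delta/n$, Lemmas 4 and 5 give (13).

Each probe satisfies $|q-\bar y|\le C\delta$ and
$$e_i(q)\le e_i(y)+\langle g_i(q)-u_i,q-y\rangle\le e_i(y)+C\beta^{-1}|q-y|\,x.$$
The maximum of $e_i$ over $\mathcal P_i$ is attained at a probe, which gives (14). □

**Lemma 7** Define
$$V_t(y)=\sum_i\Big[\tfrac12\|y_i-y\|_{X_i}^2+e_i(y)\Big],$$
with all variables taken at time $t$. If $y\in Y$ and $f(y)-f^*\le\frac14\min_{t\le T}x(t)$, then for all $t\le T$,
$$V_t(y)\le x(t)\qquad\text{and}\qquad|\bar y-y|\le\sqrt2. \tag{15}$$

**Proof** The second inequality follows from the first by Lemma 2. We prove the first by induction. Initially $V_0(y)\le N/2+2N\le x(0)$.

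Assume (15) at time $t<T$. By Lemma 2 and column stochasticity,
$$\tilde V:=\sum_i\Big[\tfrac12\|v_i-y\|_{\tilde X_i}^2+e_i(y)\Big]\le V_t(y)\le x.$$
In particular, $e_i(y)\le x$ and $|v_i-y|\le C$. Let $\Delta_i$ be the change of the $i$th summand in Step 2, and put $\Gamma_i=\Delta_i-(x_i^+-\tilde x_i)$.

*Effect of a cut.* Put $\omega=\langle b,v_i-y\rangle$, so that $|\omega|\le C\tilde x_i$. By (5) and (7),
$$\Delta_i=-\alpha\omega+\frac{\alpha^2\tilde x_i}{2}+\frac{\kappa\alpha}{2\tilde x_i}(\omega-\alpha\tilde x_i)^2.$$
Since $\kappa|\omega|\le\tilde x_i$, the last term is at most $\alpha|\omega|+\alpha^2\tilde x_i/2$. Therefore
$$\Gamma_i\le2\alpha\max\{-\omega,0\}+\alpha^2\tilde x_i-\nu\alpha\tilde x_i. \tag{16}$$
Every cut thus has $\Gamma_i\le C\alpha x$. Moreover, since $\alpha\le\beta$, $\nu=\beta/\kappa$, and $\tilde x_i\ge cx$,
$$-\omega\le C\beta x\quad\Longrightarrow\quad\Gamma_i\le-c\,\alpha\beta x/\kappa. \tag{17}$$

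*Every cut in Case I satisfies the premise of (17).* If $a=q-P_{Y_i}(q)$, then $\langle a,y-q\rangle\le0$ because $y\in Y_i$. If $a=g_i(q)-u_i$, then
$$\langle a,y-q\rangle\le e_i(y)-e_i(q)\le x, \tag{18}$$
and $w_i(a)>\beta^{-1}$. In both situations, (7) gives
$$-\omega=\langle b,y-q\rangle+\langle b,q-v_i\rangle\le\beta x+\delta\tilde x_i\le2\beta x.$$

*If no agent is in Case I, every cut in Case II satisfies the premise of (17).* By Lemma 6, $\bar y\in Y$ and $e_j(\bar y)\le Cx/\beta$ for every $j$. Since $f(y)-f(\bar y)\le x/4$, identity (12) gives $\langle s,y-\bar y\rangle\le Cx/\beta$. By (10) and $0\le\pi_i\le1$, also $\langle\tilde s_i,y-\bar y\rangle\le Cx/\beta$. Dividing by $w_i(\tilde s_i)>\beta^{-2}$ and using (9), we obtain
$$-\omega\le C\beta x+C\alpha_1x\le C\beta x.$$

*Effect of Case III.* The change of $e_i(y)$ is exactly $-\rho[e_i(q_i)+\langle d_i,y-q_i\rangle]$. Since $|d_i+\tilde s_i|_*\le C\beta^{-2}$, the quadratic term changes by at most
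$$-\frac\rho2\|v_i-y\|_{\tilde X_i}^2-\rho\langle d_i+\tilde s_i,v_i-y\rangle+C\rho^2\beta^{-4}x.$$
Adding these two changes gives
$$\frac{\Delta_i}\rho\le-\frac12\|v_i-y\|_{\tilde X_i}^2-e_i(q_i)+\langle d_i,q_i-v_i\rangle+\langle\tilde s_i,y-v_i\rangle+C\kappa x.$$
By (3), $\delta/\beta=\alpha_1/\beta^2=\kappa$. Thus $\langle d_i,q_i-v_i\rangle\le\kappa x$ and $\langle\tilde s_i,\bar y-v_i\rangle\le C\kappa x$. Inequality (14), applied to the points $\bar y$ and $q_i$, gives $e_i(\bar y)\le e_i(q_i)+C\kappa x$. Hence
$$\frac{\Delta_i}\rho\le-\frac12\|v_i-y\|_{\tilde X_i}^2-e_i(\bar y)+\langle\tilde s_i,y-\bar y\rangle+C\kappa x. \tag{19}$$
In particular, whatever the other agents do, $\Gamma_i\le C\rho\beta^{-2}x=C\beta\alpha_2x$.

*Summation.* There are three kinds of round.

(a) Some agent is in Case I. Each such agent has $\Gamma_i\le-c\alpha_2x/\kappa$ by (17). Every other agent has $\Gamma_i\le C\alpha_2x$. So $\sum_i\Gamma_i\le0$ for small $\kappa$.

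(b) No agent is in Case I, but some agent is in Case II. Each such agent has $\Gamma_i\le-c\beta\alpha_2x/\kappa$. Every other agent has $\Gamma_i\le C\beta\alpha_2x$. Again $\sum_i\Gamma_i\le0$.

In (a) and (b), it follows that $V_{t+1}(y)-x^+\le\tilde V-x\le0$.

(c) The round is quiet. Then $\bar y\in Y$. Summing (19) and using (12) gives
$$V_{t+1}(y)\le(1-\rho)\tilde V+\rho\big[f(y)-f(\bar y)+C\kappa x\big]\le(1-\rho/2)x=x^+.$$
This closes the induction. □

**Lemma 8** Suppose that $Y$ contains a ball of radius $r>0$ and that $T\ge\rho^{-1}\ln(2/r)$. Then at most $C\kappa^8T$ of the first $T$ rounds are not quiet, and
$$x(T)\le3N\mathrm e^{-\rho T/3}.$$

**Proof** Let $S$ be the sum of the steps of all cuts in these rounds, and let $K$ be the number of rounds containing a cut. Then $K\le S/\alpha_2$. By (5) and (6),
$$x(t)\ge3N\mathrm e^{-\rho t},\qquad \ln\frac{x(T)}{3N}\le\nu S-\frac\rho2(T-K). \tag{20}$$

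In each round, $X^+\succeq(1-\rho)\big(X+\sum\kappa\alpha bb^{\mathrm T}/\tilde x_i\big)$, where the sum is over the cuts of that round. Lemma 4 and (7) give $b^{\mathrm T}X^{-1}b\ge c\tilde x_i$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,
$$\ln\det X^+\ge\ln\det X-2n\rho+c\kappa\sum\alpha.$$
Sum over the rounds, and use (20) together with $n\nu=\kappa^2$. For small $\kappa$,
$$\ln\det\frac{X(T)}{x(T)}\ge-n\ln3-2n\rho T+c\kappa S. \tag{21}$$

Now shrink the given ball toward $y^*$ by the factor $\theta=\mathrm e^{-\rho T}/4$. The resulting ball lies in $Y$ and has radius $\theta r$. Its points satisfy
$$f(y)-f^*\le2N\theta\le\tfrac14\min_{t\le T}x(t).$$
They all satisfy (15) at time $T$. Applying this to antipodal points gives $X(T)/x(T)\preceq2(\theta r)^{-2}I$. Comparison with (21) yields
$$S\le\frac{Cn}\kappa\Big(\rho T+\ln\frac2r\Big)\le\frac{Cn\rho T}\kappa.$$
Consequently $\nu S\le C\kappa\rho T$ and $K\le Cn\beta^3T/\kappa\le C\kappa^8T$. Substituting in (20) gives the bound on $x(T)$. □

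**Theorem 1** There are constants $\kappa_0,C>0$, depending only on $N,H,\eta$, with the following property. Let Assumptions 1 and 2 hold, let $\kappa\le\kappa_0$, and suppose that $Y$ contains a ball of radius $r>0$. Then, with $\rho=\kappa^{19}/n^6$, every agent $i$ satisfies
$$\hat y_i(t)\in Y,\qquad 0\le f(\hat y_i(t))-f^*\le C\kappa^{-6}n^2\,\mathrm e^{-\rho t/6}$$
for all $t\ge2\rho^{-1}\ln(2/r)$. The algorithm does not use $r$.

**Proof** Since $r\le1$, we have $t\ge\kappa^{-19}$. By Lemma 8, the interval $[t/2,t)$ contains at least $c\kappa^{-8}$ consecutive quiet rounds. The sum $\sum_iz_i$ never exceeds $2N$, and it is halved in each quiet round. At the end of this run it is therefore at most $\kappa$, and every agent renews its reported point. Hence $\hat y_i(t)=y_i(t')$ for some $t'\in[t/2,t]$ with $z_i(t')\le\kappa$.

Round $t''=t'-D-1$ is quiet. Otherwise $z_j(t'-D)\ge1$ for some $j$, and Lemma 1 would give $z_i(t')\ge2^{-D}p>\kappa$.

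Write $\hat y=y_i(t')$, and take all other quantities in round $t''$. Lemmas 4 and 5 give $|\hat y-\bar y|\le C\alpha_1$. By (13), $\hat y\in\mathcal P_j\subseteq Y_j$ for every $j$, so $\hat y$ is feasible.

Lemma 7 at $y^*$ and inequality (14) give $|\hat y-y^*|\le C$ and $e_j(\hat y)\le Cx/\beta$. Since the round is quiet, $|s|_*\le C\beta^{-2}$. By (12),
$$f(\hat y)-f^*\le\langle s,\hat y-y^*\rangle+\sum_je_j(\hat y)\le C\beta^{-2}x(t'').$$
Finally, $x(t'')\le Cx(t')\le C\mathrm e^{-\rho t/6}$ by Lemma 8. □

The radius $r$ enters only through a logarithmic waiting time. We can therefore create an exponentially small interior at little cost. For $\sigma\in(0,1]$, put
$$Y_i^\sigma=(1-\sigma)Y_i+\sigma\mathbb B.$$
A projection onto $Y_i^\sigma$ needs at most one projection onto $Y_i$. The *restarted algorithm* has stages $k=0,1,\ldots$ Stage $k$ runs Steps 1–3 afresh for $2^k$ rounds on the sets $Y_i^{\sigma_k}$, where
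$$\sigma_k=\min\{1,\ 2\exp(-\rho2^{k-1})\}.$$
Each agent reports its output from the last completed stage.

**Theorem 2** Under Assumptions 1 and 2, with $\kappa\le\kappa_0$ and no constraint qualification, the restarted algorithm satisfies
$$\max_j\operatorname{dist}(\hat y_i(t),Y_j)\le4\mathrm e^{-\rho t/8},\qquad f(\hat y_i(t))-f^*\le C\kappa^{-6}n^2\,\mathrm e^{-\rho t/24}$$
for every $i$ and all $t\ge8/\rho$.

**Proof** We have $Y_j\subseteq Y_j^\sigma\subseteq\mathbb B$, and each point of $Y_j^\sigma$ is within $2\sigma$ of $Y_j$. The intersection of the enlarged sets contains $(1-\sigma)y^*+\sigma\mathbb B$, and the minimum of $f$ over it is at most $f^*$.

The last completed stage has length $2^k>t/4$. Thus $\sigma_k<1$ and $2^k=2\rho^{-1}\ln(2/\sigma_k)$. Apply Theorem 1 to that stage with $r=\sigma_k$. □

**Remark 3** The objective bound in Theorem 2 is one-sided, because a slightly infeasible point may cost less than $f^*$. If (2) holds on $\mathbb B$, then $\operatorname{dist}(\hat y_i,Y)$ and $|f(\hat y_i)-f^*|$ also decay linearly, and $R$ affects only the prefactor.

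**Remark 4** If nothing is known about the network, use $\kappa=\frac12(k+1)^{-1/19}$ in stage $k$. This value is eventually below $\kappa_0$. The same proof bounds both errors by $\exp(-c't/(n^6\ln t))$ for all sufficiently large $t$, with an absolute constant $c'>0$.

## 4 Communication complexity

The rate $\rho$ is small because the agents do not coordinate their choice of case. If they do coordinate, inequality (18) gives a much better bound.

Let $\tau$ be an integer such that every product $\Phi$ of $\tau$ consecutive matrices satisfies
$$\Big|\frac{N\Phi_{ij}}{\sum_l\Phi_{il}}-1\Big|\le\frac1{160n^2N}\quad\text{for all }i,j. \tag{22}$$
Such a $\tau$ exists by Lemma 1. Since $\Phi$ is positive, max-consensus finishes within $\tau$ rounds. Ties between vectors are broken lexicographically.

The agents hold a common convex body $E$ and a common number $x$, initially $\mathbb B$ and $2N$. Initially $u_i=s_i\in\partial f_i(0)$. Let $v$ and $w$ be the centroid and width function of the current body. To *cut along $a$* now means to replace $E$ by the set in Lemma 3. The following iteration is repeated while $x>\varepsilon$.

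1. Agent $i$ computes $g_i\in\partial f_i(v)$. It proposes $v-P_{Y_i}(v)$ if this vector is nonzero, and otherwise proposes $g_i-u_i$ if $w(g_i-u_i)>4nx$. If there are proposals, max-consensus selects one, all agents cut along it, and the iteration ends.
2. Otherwise, put $m_i=s_i+g_i-u_i$. Run $\tau$ push-sum rounds on the pairs $(1,m_i)$, obtaining $(\phi_i,m_i')$. By max-consensus, select the vector $a$ of largest width among the vectors $Nm_i'/\phi_i$.
3. If $w(a)>x/4$, cut along $a$. Otherwise report $v$, set $u_i=g_i$ and $s_i=m_i'$, and halve $x$.

Messages contain $O(n)$ numbers. The centroids are computed locally, and this cost is not counted.

**Theorem 3** Let Assumptions 1 and 2 hold, let the agents know $N$ and $\tau$, and let $0<\varepsilon<1$. If $Y$ contains a ball of radius $r$, the procedure stops after
$$O\Big(n\tau\ln\frac{nN}{r\varepsilon}\Big)$$
rounds with a common point $v\in Y$ satisfying $f(v)-f^*\le\varepsilon$. For arbitrary nonempty $Y$, running it on the sets $Y_i^{\varepsilon/2}$ gives $f(v)-f^*\le\varepsilon$ and $\max_i\operatorname{dist}(v,Y_i)\le\varepsilon$ in $O(n\tau\ln(nN/\varepsilon))$ rounds. The implied constants are absolute.

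**Proof** Let $e_i$ be $f_i$ minus its tangent with slope $u_i$, and put
$$L=\{y\in Y:f(y)-f^*\le\varepsilon/(32n)\}.$$
We show that each iteration preserves
$$L\subseteq E,\qquad \sum_ie_i\le x\ \text{ on }L,\qquad \sum_is_i=\sum_iu_i,\qquad \sum_iw(s_i)\le x.$$
These statements hold initially, and cuts do not increase $w$. Fix $y\in L$. A cut in item 1 retains $y$, by the projection inequality or by (18).

In item 2, $v\in Y$ and $\sum_iw(m_i)\le5nNx$. With $g=\sum_ig_i=\sum_im_i$, condition (22) gives $w(a-g)\le x/(32n)$. Since $\langle g,y-v\rangle\le f(y)-f(v)\le x/(32n)$, we obtain
$$\langle a,y-v\rangle\le x/(16n).$$
A cut in item 3 therefore retains $y$.

If instead $w(a)\le x/4$, then $w(g)\le9x/32$. Hence $f(v)-f^*\le x/2$, and the new tangents satisfy
$$\sum_ie_i(y)=f(y)-f(v)-\langle g,y-v\rangle\le x/2.$$
Also $\sum_im_i'=g$ and $\sum_iw(m_i')\le\sum_i(\phi_i/N)w(a)\le x/4$. This proves the invariants and the accuracy of the output.

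There are at most $\lceil\log_2(2N/\varepsilon)\rceil$ halvings. The set $L$ contains a ball of radius $r\varepsilon/(64nN)$, so Lemma 3 allows at most $9n\ln(64nN/(r\varepsilon))$ cuts. Each iteration takes at most $3\tau$ rounds. The last assertion follows as in Theorem 2, with $r=\varepsilon/2$. □

For the lower bound, we place the data at two distant agents, as in Scaman et al. (2017). Let $N\ge4$ be even. Consider the fixed network in which agent $j$ keeps weight $1/3$, sends $1/3$ to agent $j+1$ modulo $N$, and sends $1/3$ to agent $1$.

The first row of its matrix $B$ has all entries at least $1/3$. Thus entries in the same row of $B^k$ differ by at most $(2/3)^k$. For $k\ge N$, they are at least $3^{-N}$. Hence (22) holds with $\tau=O(N+\ln n)$. Agents $N/2$ and $N$ are at distance $N/2$ in both directions.

**Theorem 4** On this network, let $n=1$ and $Y_i=[-1,1]$. Consider any deterministic algorithm with unrestricted messages in which each agent evaluates its function and derivative at most $m\ge1$ times per round. For every $k$, there is an instance satisfying Assumption 1 on which the output of agent 1 after $kN/2$ rounds has objective error at least
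$$c_0\big(c_0/(mN)\big)^{2k},$$
where $c_0>0$ is an absolute constant.

**Proof** Only the two distant agents have nonzero functions, denoted by $F_1$ and $F_2$. Fix a smooth function $\psi$ supported in $(-1,1)$ with $\psi(\xi)=-\xi$ on $[-1/2,1/2]$. Choose $a_0\in(0,1/4]$ with $a_0\max|\psi''|\le1/2$.

We maintain functions with $F_j''\ge1/2$ and an interval $J=(v-h,v+h)$ with three properties: $F_1''=F_2''=1$ on $J$, the sum $F_1+F_2$ is minimized at $v$, and neither agent has queried a point of $J$. Initially $F_j(y)=y^2/2$ and $J=(-1,1)$.

For $a_1,a_2\in[0,a_0]$, replace $F_j$ by
$$F_j(y)+a_jh^2\psi((y-v)/h).$$
This preserves all earlier answers and the bound $F_j''\ge1/2$. It also preserves $F_j'(\pm1)=\pm1$, and hence Assumption 1. The new minimizer is $v'=v+(a_1+a_2)h/2$.

During the next $N/2$ rounds, the queries of the owner of $F_j$ depend only on $a_j$. Choose $a_1,a_2$ independently and uniformly, and put $h'=a_0h/(8mN)$. Each of the at most $mN$ queries lies within $h'$ of $v'$ with probability at most $4h'/(a_0h)=1/(2mN)$. So some choice leaves $(v'-h',v'+h')$ unqueried. This interval lies in the middle half of $J$, where both second derivatives still equal $1$. The construction therefore continues.

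After $k$ phases, $h=(a_0/(8mN))^k$. The further choices $a_1=a_2=0$ and $a_1=a_2=a_0$ give identical histories, but minimizers at distance $a_0h$. Both sums are $1$-strongly convex, so on one of them the error is at least $a_0^2h^2/8$. Take $c_0=a_0^2/8$. □

For bounded $m$ and small $\varepsilon$, this network requires $\Omega(N\ln(1/\varepsilon)/\ln N)$ rounds, while Theorem 3 uses $O(N\ln(1/\varepsilon))$. In particular, no deterministic method of this kind has a superlinear worst-case rate.

## 5 Conclusions

Matrix weights give push-sum a linear rate for Lipschitz convex problems with nonidentical compact constraints on admissible time-varying digraphs. The rate is independent of the conditioning of the problem. An interior point yields exact feasibility in a single run. Without one, restarts give linear decay of the constraint violation and the objective excess.

The single-loop guarantee concerns the reported points, and its constants are too conservative to predict practical performance. No numerical experiments were carried out. It remains open whether a single loop can attain the round complexity of Theorem 3, and whether the restarts in Theorem 2 can be avoided.

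## References

Akgün OE, Dayı AK, Gil S, et al., 2023. Projected push-pull for distributed constrained optimization over time-varying directed graphs. arXiv:2310.06223.

Alghunaim SA, Ryu EK, Yuan K, et al., 2021. Decentralized proximal gradient algorithms with linear convergence rates. *IEEE Trans Autom Contr*, 66(6):2787-2794.

Bof N, Carli R, Notarstefano G, et al., 2019. Multiagent Newton–Raphson optimization over lossy networks. *IEEE Trans Autom Contr*, 64(7):2983-2990.

Bürger M, Notarstefano G, Allgöwer F, 2014. A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Trans Autom Contr*, 59(2):384-395.

Grötschel M, Lovász L, Schrijver A, 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Grünbaum B, 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pac J Math*, 10(4):1257-1261.

Hamedani EY, Aybat NS, 2017. Multi-agent constrained optimization of a strongly convex function over time-varying directed networks. arXiv:1706.07907.

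Hazan E, Agarwal A, Kale S, 2007. Logarithmic regret algorithms for online convex optimization. *Mach Learn*, 69:169-192.

Kempe D, Dobra A, Gehrke J, 2003. Gossip-based computation of aggregate information. Proc 44th IEEE Symp on Foundations of Computer Science, p.482-491.

Kiwiel KC, 1983. An aggregate subgradient method for nonsmooth convex minimization. *Math Program*, 27:320-341.

Latafat P, Freris NM, Patrinos P, 2019. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Trans Autom Contr*, 64(10):4050-4065.

Mai VS, Abed EH, 2019. Distributed optimization over directed graphs with row stochasticity and constraint regularity. *Automatica*, 102:94-104.

Nedić A, Liu J, 2014. Lyapunov approach to consensus problems. arXiv:1407.7585.

Nedić A, Olshevsky A, 2015. Distributed optimization over time-varying directed graphs. *IEEE Trans Autom Contr*, 60(3):601-615.

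Nedić A, Ozdaglar A, Parrilo PA, 2010. Constrained consensus and optimization in multi-agent networks. *IEEE Trans Autom Contr*, 55(4):922-938.

Nedić A, Olshevsky A, Shi W, 2017. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J Optim*, 27(4):2597-2633.

Scaman K, Bach F, Bubeck S, et al., 2017. Optimal algorithms for smooth and strongly convex distributed optimization in networks. Proc 34th Int Conf on Machine Learning, p.3027-3036.

Scutari G, Sun Y, 2019. Distributed nonconvex constrained optimization over time-varying digraphs. *Math Program*, 176:497-544.

Shahriari-Mehr F, Panahi A, 2022. Double averaging and gradient projection: convergence guarantees for decentralized constrained optimization. arXiv:2210.03232.

Shor NZ, 1985. *Minimization Methods for Non-differentiable Functions*. Springer.

Sun Y, Scutari G, Daneshmand A, 2022. Distributed optimization based on gradient tracking revisited: enhancing convergence rate via surrogation. *SIAM J Optim*, 32(2):354-385.

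Tsitsiklis JN, Luo ZQ, 1987. Communication complexity of convex optimization. *J Complex*, 3(3):231-243.

Xie P, You K, Song S, et al., 2017. Distributed random-fixed projected algorithm for constrained optimization over digraphs. arXiv:1701.05986.

Xu Q, Yu C, Yuan X, et al., 2023. Distributed optimization based on improved push-sum framework for optimization problem with multiple local constraints and its application in smart grid. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.2200596

Yu WW, Liu HZ, Zheng WX, et al., 2021. Distributed discrete-time convex optimization with nonidentical local constraints over time-varying unbalanced directed graphs. *Automatica*, 134:109899.

Zimmermann J, Tatarenko T, Willert V, et al., 2020. Projected push-sum gradient descent-ascent for convex optimization with application to economic dispatch problems. Proc 59th IEEE Conf on Decision and Control, p.542-547.
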